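# A Short Convergence Proof for Internal Model-Based Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we revisit the convergence analysis of the internal model-based online algorithm of Bastianello, Carli and Zampieri. We reduce the algorithm to two difference equations, from which zero tracking error for strongly convex and convex quadratic problems follows in one step. We then show that their main convergence result, an error bound for perturbed quadratic problems, is false as stated. Under the same hypotheses we prove that their constant bounds the root mean square of the gradient, and that the same formula on a smaller circle yields a pointwise bound. Both bounds can be attained, and both give tracking bounds for strongly convex costs. The proof consists of Parseval's identity and one scalar inequality.

## I. Introduction

Online optimization deals with costs that change while they are being minimized. Formally, the task is to track

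$$x_k^*=\arg\min_{x\in\mathbb R^n} f_k(x),\qquad k=0,1,\dots \tag{1}$$

with one gradient evaluation per step. Methods that ignore how the cost evolves generally reach only a neighborhood of this trajectory [2], [3]. Bastianello, Carli and Zampieri [1] instead place a model of the variation inside the algorithm. They prove exact tracking for quadratic costs [1, Propositions 1 and 2]. As their main convergence result, they state an error bound for perturbed quadratic costs under an $H_\infty$ small gain condition [1, Proposition 3]. All references to [1] are to its arXiv version.

Before describing our contribution, we review the closest work. The design has been extended to constrained and distributed problems [4], [5], and the necessity of an internal model is studied in [6]. Exact tracking for quadratics is proved again, by pole cancellation, in [7, Lemma 1]. Local exact tracking for non-quadratic costs driven by a known linear system is treated in [8]. We know of no other proof, and no correction, of [1, Proposition 3].

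Our tools are classical. Estimating a feedback loop in truncated norms is the argument behind the small gain theorem [9]. Obtaining pointwise bounds from exponentially weighted norms is standard in input-output theory and adaptive control [10], [11], and such weights are applied to optimization algorithms in [8], [12], [13]. The gap between peak gain and $H_\infty$ norm is the subject of [14]. Our contribution is their application to this algorithm:

1. We prove both exact tracking results of [1], at full strength, by a single short argument. It is a time-domain form of the cancellation used there, and needs no separate calculation for singular Hessians.
2. We disprove [1, Proposition 3] with a scalar instance of online gradient descent. **That statement therefore has no proof as printed, and what we prove is a corrected version.**
3. We prove the corrected version without strengthening the conditions on the controller. The proof invokes neither the small gain theorem nor the quadratic case, and needs no preliminary bound on the iterates.
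4. We show that the corrected bounds can be attained, and that no absolute constant factor repairs the printed one.

*Outline.* Section II recalls the algorithm and derives its closed-loop equations. Section III contains the convergence analysis, Section IV discusses sharpness, and Section V concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\sigma$ for the shift $(\sigma u)_k=u_{k+1}$. A polynomial is stable if its roots lie in $|z|<1$. For a proper rational matrix $H(z)=\sum_{j\ge0}H_jz^{-j}$ we set

$$(H*u)_k=\sum_{j=0}^kH_ju_{k-j},\qquad \|H\|_{\infty,\rho}=\max_{|z|=\rho}\|H(z)\|,\qquad \|H\|_{\ell_1}=\sum_{j\ge0}\|H_j\|,$$

and $\|H\|_\infty=\|H\|_{\infty,1}$.

## II. The Control-Based Algorithm

We consider differentiable costs

$$f_k(x)=\tfrac12x^\top Ax+b_k^\top x+\varphi_k(x). \tag{2}$$

**Assumption 1 (Quadratic term).** $A$ is symmetric, with eigenvalues in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$.

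**Assumption 2 (Linear term).** We have $\sum_{k\ge0}b_kz^{-k}=B_{\rm N}(z)/B_{\rm D}(z)$, where $B_{\rm N}$ is a vector polynomial and $B_{\rm D}(z)=z^m+\sum_{i=0}^{m-1}a_iz^i$.

**Assumption 3 (Perturbation).** For all $k$ and $x$, $\|b_k\|\le\beta$ and $\|\nabla\varphi_k(x)\|\le\delta+\gamma\|x\|$.

These are implied by the assumptions of [1]. That paper also requires the roots of $B_{\rm D}$ to be at least marginally stable, and splits $\varphi_k$ into two terms whose gradients are bounded by $\delta$ and $\gamma\|x\|$. Our proofs need neither requirement, and our examples meet both.

### A. Online algorithm

Let $C_{\rm N}(z)=\sum_{i=0}^{m-1}c_iz^i$. Written block by block, the algorithm [1, (7)] has state $w^0_k,\dots,w^{m-1}_k\in\mathbb R^n$ and reads

$$
\begin{aligned}
w^i_{k+1}&=w^{i+1}_k\qquad(0\le i<m-1),\\
w^{m-1}_{k+1}&=\nabla f_k(x_k)-\sum_{i=0}^{m-1}a_iw^i_k,\qquad\quad
x_{k+1}=\sum_{i=0}^{m-1}c_iw^i_{k+1}.
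\end{aligned}\tag{3}
$$

We allow any initial condition. The conditions on the controller $C(z)$ are:

- **(c1)** *internal model:* $C=C_{\rm N}/B_{\rm D}$;
- **(c2)** *stability:* $B_{\rm D}-\lambda C_{\rm N}$ is stable for every $\lambda\in[\underline\lambda,\overline\lambda]$.

Condition (c1) is built into (3). The fraction in Assumption 2 need not be reduced, so additional controller poles are covered by including them in $B_{\rm D}$.

### B. Closed-loop equations

Define

$$e_k=\nabla f_k(x_k),\qquad d_k=\nabla\varphi_k(x_k),\qquad P(z)=B_{\rm D}(z)I-C_{\rm N}(z)A.$$

All difference equations below hold for $k\ge1$.

Since $w^i=\sigma^iw^0$, the algorithm says that $e=B_{\rm D}(\sigma)w^0$ and $x=C_{\rm N}(\sigma)w^0$. Moreover, $B_{\rm D}(z)\sum_kb_kz^{-k}$ contains no negative powers of $z$. Together with (2), this gives

$$B_{\rm D}(\sigma)x=C_{\rm N}(\sigma)e,\qquad B_{\rm D}(\sigma)b=0,\qquad e=Ax+b+d.$$

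Eliminating $x$, or eliminating $e$, we obtain

$$P(\sigma)e=B_{\rm D}(\sigma)d,\qquad P(\sigma)x=C_{\rm N}(\sigma)(b+d). \tag{4}$$

Condition (c2) has the following consequence.

> **(F)** If $P(\sigma)y=0$ and $Av=\lambda v$ with $\lambda\in[\underline\lambda,\overline\lambda]$, then $v^\top y_k\to0$ geometrically.

Indeed, $v^\top y$ satisfies the scalar recurrence with stable characteristic polynomial $B_{\rm D}-\lambda C_{\rm N}$. Neither (4) nor (F) requires the symmetric matrix $A$ to be invertible.

## III. Convergence Analysis

### A. Convergence for quadratic problems

The following statement contains [1, Propositions 1 and 2].

**Proposition 1 (Exact tracking).** *Let $\varphi_k=0$, and let Assumption 2, (c1) and (c2) hold. Suppose that $A$ is symmetric with non-zero eigenvalues in $[\underline\lambda,\overline\lambda]$, and that $b_k\in\operatorname{range}A$ for all $k$. Then the distance from $x_k$ to the set of minimizers of $f_k$ tends to zero geometrically.*

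*Proof.* By (4), $P(\sigma)e=0$. Since $e_k\in\operatorname{range}A$, (F) gives $e_k\to0$ geometrically. Write $e_k=Ay_k$ with $\|y_k\|\le\|e_k\|/\underline\lambda$. Then $\nabla f_k(x_k-y_k)=0$, so $x_k-y_k$ is a minimizer. ∎

### B. Convergence for the general problem

From now on Assumptions 1–3, (c1) and (c2) hold. Define

$$S=(I-CA)^{-1}=P^{-1}B_{\rm D},\qquad T=C(I-CA)^{-1}=P^{-1}C_{\rm N}.$$

Both are proper, with poles in $|z|\le r$, where $r<1$ is the largest modulus of a root of $\det P$. The remaining condition of [1] is:

- **(c3)** *small gain:* $\gamma\|T\|_\infty<1$.

Call $\rho\in(r,1]$ *admissible* if $\gamma\|T\|_{\infty,\rho}<1$. By continuity, (c3) makes every $\rho\le1$ sufficiently close to $1$ admissible. For admissible $\rho$, put

$$D_\rho=\frac{\delta+\beta\gamma\|T\|_{\infty,\rho}}{1-\gamma\|T\|_{\infty,\rho}},\qquad R_\rho=\|S\|_{\infty,\rho}\,D_\rho .$$

In this notation, [1, Proposition 3] asserts that (c3) implies

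$$\limsup_{k\to\infty}\|x_k-x_k^*\|\le R_1. \tag{5}$$

**Example 1 (The bound (5) fails).** Take $n=1$, $A=\underline\lambda=\overline\lambda=\lambda>0$, $b_k=1$ and $\varphi_k(x)=s_kx$, where $s_k=1$ if $k$ is a perfect square and $s_k=-1$ otherwise. Thus $\beta=\delta=1$ and $\gamma=0$.

Choose $B_{\rm D}=z-1$ and $C_{\rm N}=-1/(2\lambda)$, so that (3) is online gradient descent with step $1/(2\lambda)$. Then $P=z-\frac12$, conditions (c1)–(c3) hold, and

$$S(z)=\frac{z-1}{z-\frac12},\qquad R_1^2=\max_\theta\frac{2-2\cos\theta}{\frac54-\cos\theta}=\frac{16}{9}.$$

The minimizer $x_k^*$ equals $-2/\lambda$ at perfect squares and $0$ elsewhere. Starting from zero, the iterates $x_{k+1}=(x_k+x_k^*)/2$ stay in $[-2/\lambda,0]$ and are halved at every non-square $k$. Hence $x_{j^2}\to0$, and

$$\limsup_{k\to\infty}|x_k-x_k^*|=\frac2\lambda,\qquad\text{whereas}\qquad R_1=\frac43 .$$

So (5) fails already for $\lambda=1$. The choice $\gamma=0$ is inessential: for $\lambda=1$ and $0<\gamma<\frac15$ we have $\|T\|_\infty=1$ and $R_1=\frac43\cdot\frac{1+\gamma}{1-\gamma}<2$.

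The example exposes two gaps in the proof in [1]. Its step (r1) uses $\|H\|_\infty$ as a bound on the peak-to-peak gain of $H$, which is not valid in general [14]. Its final step passes from the gradient to the tracking error without dividing by a strong convexity modulus.

#### 1) Main convergence result

**Proposition 2 (Convergence for general costs).** *Let Assumptions 1–3 and (c1)–(c3) hold. Then the gradients $e_k=\nabla f_k(x_k)$ generated by (3) satisfy*

$$\limsup_{k\to\infty}\Big(\frac1{k+1}\sum_{j=0}^k\|e_j\|^2\Big)^{1/2}\le R_1 \tag{6}$$

*and, for every admissible $\rho<1$,*

$$\limsup_{k\to\infty}\|e_k\|\le\frac{R_\rho}{\sqrt{1-\rho^2}}. \tag{7}$$

*If every $f_k$ is $\mu$-strongly convex, both bounds hold with $\mu\|x_k-x_k^*\|$ in place of $\|e_k\|$.*

*Proof.* Since $PS=B_{\rm D}I$ and $PT=C_{\rm N}I$, the sequences $S*d$ and $T*(b+d)$ solve the two equations (4). By (F), any two solutions of either equation differ by a sequence tending to zero. Therefore

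$$e=S*d+o(1),\qquad x=T*(b+d)+o(1). \tag{8}$$

Fix an admissible $\rho\le1$, and measure sequences by the weighted root mean square

$$[u]_k=\left(\frac{\sum_{j=0}^k\rho^{-2j}\|u_j\|^2}{\sum_{j=0}^k\rho^{-2j}}\right)^{1/2}.$$

This is a seminorm, and $[b]_k\le\beta$. The weights have infinite sum, so $u_k\to0$ implies $[u]_k\to0$.

For $H\in\{S,T\}$ we have

$$[H*u]_k\le\|H\|_{\infty,\rho}\,[u]_k. \tag{9}$$

To see this, let $U(z)=\sum_{j=0}^ku_jz^{-j}$. For $j\le k$, the coefficient of $z^{-j}$ in $HU$ is $(H*u)_j$. Since $\rho>r$, Parseval's identity on $|z|=\rho$ gives

$$\sum_{j=0}^k\rho^{-2j}\|(H*u)_j\|^2\le\int_0^{2\pi}\|(HU)(\rho e^{i\theta})\|^2\,\frac{d\theta}{2\pi}\le\|H\|_{\infty,\rho}^2\sum_{j=0}^k\rho^{-2j}\|u_j\|^2 .$$

Now $\|d_j\|\le\delta+\gamma\|x_j\|$. The triangle inequality, (8) and (9) yield

$$[d]_k\le\delta+\gamma[x]_k\le\delta+\gamma\|T\|_{\infty,\rho}\big(\beta+[d]_k\big)+o(1). \tag{10}$$

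The number $[d]_k$ is finite, so we can solve for it and get $[d]_k\le D_\rho+o(1)$. By (8) and (9) again,

$$[e]_k\le R_\rho+o(1).$$

For $\rho=1$ this is (6). For $\rho<1$, the last term of the mean has weight $1/\sum_{j=0}^k\rho^{2j}\ge1-\rho^2$, so every sequence satisfies

$$\|u_k\|\le[u]_k/\sqrt{1-\rho^2}. \tag{11}$$

This gives (7). Finally, strong convexity gives $\mu\|x_k-x_k^*\|\le\|e_k\|$. ∎

The proof of the corrected result is now complete. The rest of this section records three consequences.

#### 2) Comparison with the original bound

The first consequence bounds the gradient pointwise by an explicit multiple of the constant in (5). It is proved in the appendix.

**Corollary 1 (Explicit factor).** *Under the hypotheses of Proposition 2,*

$$\limsup_{k\to\infty}\|e_k\|\le8\sqrt{\frac{m}{(1-r^2)(1-\gamma\|T\|_\infty)}}\;R_1 .$$

No extra factor is needed if the $H_\infty$ norm is replaced throughout by the $\ell_1$ norm. This does strengthen (c3).

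**Corollary 2 (Peak gains).** *If in addition $\gamma\|T\|_{\ell_1}<1$, then*

$$\limsup_{k\to\infty}\|e_k\|\le\|S\|_{\ell_1}\frac{\delta+\beta\gamma\|T\|_{\ell_1}}{1-\gamma\|T\|_{\ell_1}} .$$

*Proof.* For $r<\rho<1$, use instead the seminorm $[u]_k=\max_{j\le k}\rho^{k-j}\|u_j\|$. Again $[b]_k\le\beta$ and $[d]_k\le\delta+\gamma[x]_k$, and $u_k\to0$ implies $[u]_k\to0$. By the triangle inequality, (9) holds with the constant $\sum_j\rho^{-j}\|H_j\|$, which tends to $\|H\|_{\ell_1}$ as $\rho\uparrow1$. For $\rho$ near $1$, solve (10) with these constants and use $\|e_k\|\le[e]_k$. Then let $\rho\uparrow1$. ∎

#### 3) Costs that are not strongly convex

A footnote in [1] regards the $f_k$ as $\underline\lambda$-strongly convex, in which case Proposition 2 applies with $\mu=\underline\lambda$. The formal assumptions of [1] do not include this property. It can be dropped whenever the model has a root on the unit circle.

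**Corollary 3 (No convexity).** *Under the hypotheses of Proposition 2, suppose that $B_{\rm D}(z_0)=0$ for some $|z_0|=1$. Then, for any stationary points $x_k^*$ of $f_k$ and any admissible $\rho<1$,*

$$\limsup_{k\to\infty}\|x_k-x_k^*\|\le\frac{\|T\|_{\infty,\rho}D_\rho}{\sqrt{1-\rho^2}}+\|T\|_\infty D_1 .$$

*Proof.* By (c2), $C_{\rm N}(z_0)\ne0$. Hence $T(z_0)=-A^{-1}$ and $\|A^{-1}\|\le\|T\|_\infty$.

Let $d_k^*=\nabla\varphi_k(x_k^*)$. Stationarity means $x_k^*=-A^{-1}(b_k+d_k^*)$. Thus $\|d_k^*\|\le\delta+\gamma\|T\|_\infty(\beta+\|d_k^*\|)$, that is, $\|d_k^*\|\le D_1$. Since $S-I=AT$, (8) gives

$$x_k-x_k^*=A^{-1}(e_k-d_k+d_k^*)=(T*d)_k+A^{-1}d_k^*+o(1).$$

Bound $(T*d)_k$ using (11), (9) and $[d]_k\le D_\rho+o(1)$. ∎

## IV. Sharpness

### A. Both bounds are attained

In Example 1, take $\rho=1/\sqrt2$. On $|z|=\rho$ we have $|z-1|^2=2|z-\frac12|^2$, so $R_\rho=\sqrt2$. With $\mu=\lambda$, (7) bounds the asymptotic tracking error by $2/\lambda$, which is its exact value.

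If instead $s_k=(-1)^k$, then (4) gives $e_k=\frac43(-1)^k+o(1)$, and (6) is an equality.

### B. No absolute constant repairs (5)

We use the Rudin–Shapiro polynomials [15], a classical way to separate the $\ell_1$ and $H_\infty$ norms. They are defined by $p_0=\tilde p_0=1$ and

$$p_{\ell+1}=p_\ell+z^{2^\ell}\tilde p_\ell,\qquad\tilde p_{\ell+1}=p_\ell-z^{2^\ell}\tilde p_\ell .$$

Let $m=2^\ell$. By induction, $p_\ell$ has degree $m-1$ and coefficients $\pm1$, and $|p_\ell|^2+|\tilde p_\ell|^2=2m$ on the unit circle. Also $p_\ell(1)=\sqrt{2m}$ for odd $\ell$.

For odd $\ell$, take $n=1$, $A=\underline\lambda=\overline\lambda=1$, $b_k=1$, and

$$C_{\rm N}=-p_\ell/\sqrt{2m},\qquad B_{\rm D}=z^m+C_{\rm N}.$$

Then $B_{\rm D}(1)=0$, $P=z^m$, $T=C_{\rm N}/z^m$ and $S=1+T$. The maximum principle applied to $zT(z)$ gives $|T(z)|\le1/|z|$ for $|z|\ge1$. Hence $\|S\|_\infty\le2$, and $|B_{\rm D}(z)|\ge|z|^m(1-1/|z|)$ for $|z|\ge1$. So $B_{\rm D}$ has no roots outside the unit circle and only simple roots on it.

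Let $\varphi_k(x)=s_kx$, where $s$ has period $m+1$, with $s_i=\operatorname{sign}c_i$ for $0\le i<m$ and $s_m=1$. All hypotheses hold with $\delta=\mu=1$ and $\gamma=0$, and $R_1\le2$. Yet (4) gives

$$x_{k+m}-x_{k+m}^*=e_{k+m}=1+\sum_{i=0}^{m-1}|c_i|=1+\sqrt{m/2}$$

whenever $k$ is a positive multiple of $m+1$. Since $r=0$ here, the order $\sqrt m$ in Corollary 1 is optimal.

### C. A tracking bound needs an extra hypothesis

Take $n=1$, $A=1$, $b_k=0$, $B_{\rm D}=z$, $C_{\rm N}=0$ and $\varphi_k(x)=x-\frac{k}{2(k+1)}x^2$. Assumptions 1–3 and (c1)–(c3) hold with $\delta=\gamma=1$. However, $x_k=0$ for $k\ge1$, while $x_k^*=-(k+1)$. Thus, with neither uniform strong convexity nor a model root on the unit circle, the tracking error can be unbounded.

## V. Conclusions

The two difference equations (4) are enough to analyze the algorithm of [1]. Without a perturbation they give exact tracking at once. With a perturbation, the bound (5) is false, but the single inequality (10) gives mean square and pointwise replacements under the original small gain condition. We have not determined the best dependence of the pointwise bound on the margin $1-\gamma\|T\|_\infty$.

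## Appendix: Proof of Corollary 1

We first prove a standard growth estimate of Bernstein–Walsh type [16]. For $H\in\{S,T\}$ and $r<\rho<1$,

$$\|H\|_{\infty,\rho}\le\tau^m\|H\|_\infty,\qquad\tau=\frac{1-r\rho}{\rho-r}. \tag{12}$$

In an orthonormal eigenbasis of $A$, the matrix $H$ is diagonal. Each entry has the form $h(z)=Q(z)/\prod_{i=1}^m(z-\zeta_i)$, with $Q$ a polynomial and $|\zeta_i|\le r$. The function $h(z)\prod_i\frac{z-\zeta_i}{1-\bar\zeta_iz}$ is analytic on the closed unit disc and has modulus $|h|$ on its boundary. It is therefore bounded by $\|H\|_\infty$ on the disc. For $|z|=\rho$ and $|\zeta|\le r$,

$$\left|\frac{1-\bar\zeta z}{z-\zeta}\right|^2=1+\frac{(1-|\zeta|^2)(1-\rho^2)}{|z-\zeta|^2}\le\left(\frac{1-|\zeta|\rho}{\rho-|\zeta|}\right)^2\le\tau^2 .$$

This proves (12).

Now put $q=\gamma\|T\|_\infty$, and choose

$$\tau=\Big(1-\frac{1-q}{2m}\Big)^{-1},\qquad\text{that is,}\qquad\rho=\frac{1+r\tau}{\tau+r}\in(r,1).$$

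Bernoulli's inequality gives $\tau^m\le2/(1+q)$. By (12), $1-\gamma\|T\|_{\infty,\rho}\ge(1-q)/(1+q)$. Hence $\rho$ is admissible, and

$$R_\rho\le\Big(\frac2{1+q}\Big)^2(1+q)\,R_1\le4R_1 .$$

Finally,

$$1-\rho^2=\frac{(1-r^2)(\tau^2-1)}{(\tau+r)^2}\ge(1-r^2)\,\frac{\tau-1}{\tau+1}\ge\frac{(1-r^2)(1-q)}{4m}.$$

Substituting both estimates into (7) proves the claim. ∎
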